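# Optimal local POVMs for predicting all fidelities from classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ sites of dimension $q$ is measured with the same informationally complete POVM. We study how many copies of an unknown state are needed to predict its fidelities with all pure states at once, to a fixed small accuracy. If the POVM elements have rank one, this number grows exponentially with base exactly $\max\{q,\alpha\}$, where $\alpha$ is the base for a single worst-case fidelity. If some element has higher rank, the base is strictly larger than $q$. We show that every 2-design, including every SIC POVM, attains the optimal base $q$, with post-processing polynomial in $q^n$. For pure states these POVMs reach infidelity $\epsilon$ with $\tilde O(q^n/\epsilon)$ copies. Among four-outcome qubit POVMs, the tetrahedral POVM is the only one with base 2, while the Pauli-4 POVM needs $\Omega((3+\sqrt3)^n)$ copies.

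## I. Introduction

Many experiments characterize a many-body state by measuring its sites separately and leaving the rest to classical post-processing. Classical shadows [1] turn such data into accurate predictions of local observables. Acharya, Saha and Sengupta [2] formulated this procedure for an arbitrary informationally complete (IC) POVM. They found that the choice of POVM affects the cost, and asked which POVMs are best for which states and observables. They also observed that fidelities behave much worse than correlation functions. The variance grows exponentially with the system size, and projecting onto physical states introduces a bias.

Which local POVMs, if any, can reconstruct a state as cheaply as a global measurement? Even a pure state of dimension $d$ requires $\Omega(d)$ copies, whatever the measurement [3]. If one fidelity costs $\alpha^n$ copies, the usual union bound over a net of target states costs $d\,\alpha^n$. This suggests that locality always carries an exponential penalty.

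Existing results answer the question only in part. Projected least squares uses $\tilde O(3^n)$ random Pauli measurements for a pure state of $n$ qubits [4]. Grewal *et al.* [5] reached $\tilde O(2^n)$ for pure states, using a specially designed list of Pauli bases that is correlated across qubits. Shallow entangling circuits also give near-optimal tomography [6]. For a single observable $O$, the shadow variance is at most $2^n\operatorname{tr}O^2$ for random Pauli measurements [1], and Ref. [7] lowered this base for positive $O$. For the tetrahedral POVM, Ref. [8] gives $3^n\operatorname{tr}O^2$. Refs. [9, 10] optimize the POVM or the post-processing for prescribed observables.

In this work we show that, for every rank-one IC POVM, the bases for the dimension and for one fidelity combine by a **maximum rather than a product** (Theorem 1). With a lower bound for elements of higher rank, this gives a necessary and sufficient condition for a local POVM to have the optimal base. We verify the condition for all 2-designs through a sharp variance bound (Theorems 2 and 3). We then decide optimality for each of the three POVMs of Ref. [2], and for all four-outcome qubit POVMs (Theorem 4).

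Several tools come from earlier work. Conditional states after a partial measurement are used in Refs. [5, 11]. Lemma 1 is a version of the duality between testing and linear estimation [12, 13]. Partial transposes were used to bound tensor powers in Ref. [14]. Algorithm 2 combines the reweighted operator of maximum-likelihood tomography [15] with matrix multiplicative weights [16] and spectral truncation [17].

## II. Generalized measurements

### A. Informational completeness and designs

A POVM $M=\{M_a\}$ on $\mathbb C^q$ is a finite set of nonzero positive semidefinite operators summing to $I$. It is IC if its elements span the $q\times q$ matrices. We call it *rank-one* if every element has rank one. The mean purity

$$\mu(M)=\frac1q\sum_a\frac{\operatorname{tr}M_a^2}{\operatorname{tr}M_a}$$

is at most 1, with equality exactly for rank-one POVMs.

A POVM is a *2-design* if $M_a=qw_aP_a$, with rank-one projectors $P_a$ satisfying

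$$\sum_a w_a\,P_a\otimes P_a=\frac{I+\mathrm{SWAP}}{q(q+1)}. \tag{1}$$

Symmetric IC (SIC) POVMs and complete sets of mutually unbiased bases are examples [18]. The classical shadow of outcome $a$ is then $D_a=(q+1)P_a-I$, and $\sum_a\operatorname{tr}(M_aX)D_a=X$ for every $X$.

We use three qubit examples from Ref. [2].

- **Pauli-6** has elements $p_i(I\pm\sigma_i)/2$ with $p_i=1/3$. We call it *biased* for other probabilities $p_i$.
- The **tetrahedral POVM** has elements $(I+s_a\cdot\sigma)/4$, where the unit vectors $s_a$ form a regular tetrahedron.
- **Pauli-4** has the three elements $(I+\sigma_i)/6$ and their complement, which has rank two.

Unbiased Pauli-6 and the tetrahedral POVM are 2-designs.

### B. Sample complexity

Every copy of an $n$-site state $\rho$ is measured with $M^{\otimes n}$. For an outcome string $a$, the symbols $M_a$ and $D_a$ denote tensor products, and $p_\rho(a)=\operatorname{tr}(\rho M_a)$. We write $d=q^n$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Implied constants may depend on $q$.

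We compare two tasks. In both, any post-processing is allowed, and it must succeed with probability at least $2/3$ for every $\rho$.

- $N_{\rm one}(n,\epsilon)\ge1$ is the number of copies needed to estimate $\langle\phi|\rho|\phi\rangle$ within $\epsilon$, for the worst known pure target $\phi$.
- $N_{\rm all}(n,\epsilon)$ is the number needed to output a Hermitian $\hat\rho$ with $\|\hat\rho-\rho\|\le\epsilon$. Such an estimate predicts all pure-state fidelities simultaneously.

The second task includes low-rank reconstruction. If $\rho$ has rank at most $r$, then a state of rank at most $r$ closest to $\hat\rho$ in operator norm is within $4r\epsilon$ of $\rho$ in trace norm.

The exponential bases of the two tasks are

$$\alpha(M)=\sup_{\epsilon>0}\limsup_{n\to\infty}N_{\rm one}(n,\epsilon)^{1/n},\qquad \beta(M)=\sup_{\epsilon>0}\limsup_{n\to\infty}N_{\rm all}(n,\epsilon)^{1/n}.$$

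We call $M$ *optimal* if $\beta(M)=q$. No measurement, local or global, has a smaller base [3].

## III. Reconstruction with POVMs

### A. Conditioning on part of the outcome

Let $M$ be rank-one. Cut the system into its first $n-m$ sites, with outcome $a$, and its last $m$ sites, with outcome $b$. Write $M_a=|e_a\rangle\langle e_a|$ with $e_a$ unnormalized, and set

$$\phi_a=(\langle e_a|\otimes I)\phi,\qquad \rho_a=(\langle e_a|\otimes I)\rho(|e_a\rangle\otimes I),\qquad p(a)=\operatorname{tr}\rho_a .$$

Given $a$, the outcome $b$ is a measurement of the state $\rho_a/p(a)$. Completeness of the POVM gives

$$\phi=\sum_a e_a\otimes\phi_a,\qquad \sum_a\|\phi_a\|^2=\|\phi\|^2,\qquad \sum_a\operatorname{tr}M_a=q^{n-m}.$$

We will also use the identity

$$\|\sqrt\rho\,(e_a\otimes\xi)\|^2=\langle\xi|\rho_a|\xi\rangle. \tag{2}$$

Estimating fidelities of the conditional states involves only $m$ sites. We will see that it confines the large eigenvectors of $\rho$ to a subspace of dimension about $q^{n-m}$. We then increase $m$ and search only inside that subspace. The search space therefore shrinks as the fidelities become more expensive.

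### B. The algorithm and its guarantee

Suppose that for each unit vector $\xi$ on $m$ sites we have a single-shot estimator $f_\xi(b)$ of the fidelity with $\xi$, possibly slightly biased. Appendix 2 constructs one from any estimation procedure. Set $f_0=0$.

> **Algorithm 1: Shrinking a subspace**
>
> **Input:** a subspace $V$ with projector $\Pi$, a cut $m$, and a tolerance $\tau\in(0,1)$.
>
> 1. Fix a $1/2$-net of the unit sphere of $V$. Set $Q_a=0$ for every $a$.
> 2. For each $\phi$ in the net, let $\xi_a$ be the unit vector along $(I-Q_a)\phi_a$, or zero if that vector vanishes. Using $f_{\xi_a}(b)$ on fresh copies, estimate the gain $g(\phi)=\sum_a\langle\xi_a|\rho_a|\xi_a\rangle$.
> 3. If some estimate is at least $\tau/2$, pick such a $\phi$, add $|\xi_a\rangle\langle\xi_a|$ to each $Q_a$, and return to step 2.
> 4. Otherwise form $Q=\sum_aM_a\otimes Q_a$.
>
> **Output:** the span $V'$ of the eigenvectors of $\Pi Q\Pi$ with eigenvalue above $\tau$.

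Running this procedure with increasing cuts gives our main result.

**Theorem 1.** *Let $M$ be an IC POVM on $\mathbb C^q$.*

*(a) If $M$ is rank-one, then*

$$\beta(M)=\max\{q,\alpha(M)\}.$$

*More precisely, for any $0=m_0<m_1<\dots<m_J=n$, any $\epsilon\in(0,1)$, and $\tau=\epsilon^2/(81J)$,*

$$N_{\rm all}(n,\epsilon)=O\Big(\tau^{-5}\sum_{j=1}^Jq^{\,n-m_{j-1}}\,N_{\rm one}(m_j,\tau/36)\Big). \tag{3}$$

*(b) For elements of any rank and $\epsilon\le1/4$, we have $N_{\rm all}(n,\epsilon)=\Omega\big((q/\mu(M))^n\big)$, even if $\rho$ is promised to be pure.*

*Consequently, $M$ is optimal if and only if it is rank-one and $\alpha(M)\le q$.*

The proof is in Appendix 3. In particular, if $M$ is rank-one and $\alpha(M)\ge q$, then predicting all fidelities has the same base as predicting the hardest single one.

### C. Shadows from 2-designs

To apply the criterion we need a variance bound that holds for entangled targets.

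**Theorem 2.** *Let $M$ be a 2-design on $\mathbb C^q$. For every $n$-site state $\rho$ and every operator $O$,*

$$\sum_a p_\rho(a)\,|\operatorname{tr}(OD_a)|^2\le q^n\|O\|_1^2. \tag{4}$$

*For every SIC POVM, equality is attained with $O=\rho$ a pure product state.*

The proof is in Appendix 4. The left side of Eq. (4) involves third moments of the POVM, which Eq. (1) does not determine. The trace norm cannot be replaced by the Frobenius norm. For the tetrahedral POVM, $O=(s_0\cdot\sigma)^{\otimes n}$ and $\rho=P_0^{\otimes n}$ give second moment $5^n$, whereas $2^n\|O\|_2^2=4^n$.

Theorem 2 gives $\alpha(M)\le q$, so every 2-design is optimal. For these POVMs we can also replace the net in Algorithm 1 by a diagonalization. Let $u(a)=\operatorname{tr}M_a/q^{n-m}$.

> **Algorithm 2: Reconstruction from reweighted shadows**
>
> **Input:** an accuracy $\epsilon$. Set $\tau=\epsilon^2/(81n)$ and $\Pi=I$.
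>
> For $m=1,\dots,n$, with $K=\operatorname{tr}\Pi$ and fresh copies:
>
> 1. Find a state $\omega$ on the first $n-m$ sites with $\sum_a p(a)M_a/(p_\omega(a)+u(a))\le3I$ (Lemma 2).
> 2. Set $h(a)=p_\omega(a)+u(a)+\operatorname{tr}[\Pi(M_a\otimes I)]/K$.
> 3. For each outcome $(a,b)$, form $Y=\Pi(M_a\otimes D_b)\Pi/h(a)$ and clip its eigenvalues to $[-3Kq^m/\tau,\,3Kq^m/\tau]$. Let $\hat T$ be the sample mean.
> 4. If $m<n$, replace $\Pi$ by the spectral projector of $\hat T$ onto eigenvalues above $2\tau$. If this projector is zero, output 0.
>
> **Output:** $\hat\rho=3\hat T$.

**Theorem 3.** *Let $M$ be a 2-design on $\mathbb C^q$ and let $0<\epsilon\le1/2$. Each of the following holds with probability at least $2/3$.*

*(a) For any $\rho$, Algorithm 2 achieves $\|\hat\rho-\rho\|\le\epsilon$ with $O(n^5q^n/\epsilon^6)$ copies, in time polynomial in $q^n$ and $1/\epsilon$.*

*(b) If $\rho$ is pure, then $O(n^4q^n\log(n/\epsilon)/\epsilon)$ copies suffice to find a pure state with infidelity at most $\epsilon$. This procedure uses nets and is not time-efficient.*

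The proofs are in Appendices 5 and 6. Part (b) matches the lower bound $\Omega(q^n/\epsilon)$ for arbitrary measurements [3], up to factors polynomial in $n$ and $\log(1/\epsilon)$. For comparison, an unweighted shadow of a pure product state has $\|\mathbb E D_a^2\|=(2q-1)^n$. This is the origin of the base 3 for qubits in Ref. [4].

## IV. Results for qubit POVMs

The base $\alpha(M)$ is defined through a limit, but single-site calculations bound it on both sides. For a state $\omega$ and an operator $X$, put

$$\mathcal I_\omega(X)=\sum_a\frac{|\operatorname{tr}(M_aX)|^2}{p_\omega(a)},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. Let $\kappa_1$ be the infimum of $\mathcal I_\omega(|\chi\rangle\langle\phi|)$ over single-site states $\omega$ and orthonormal pairs $\chi,\phi$. Let $\kappa_2$ be the infimum of $\mathcal I_\omega(X)$ over single-site $\omega$ and $X$ with $\|X\|_2=1$. Informational completeness gives $\kappa_2>0$.

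**Proposition 1.** *Every IC POVM satisfies $1/\kappa_1\le\alpha(M)\le1/\kappa_2$.*

The lower bound comes from the sign in the GHZ-type states $\chi^{\otimes n}\pm\phi^{\otimes n}$ (Appendix 7). Appendix 8 evaluates these bounds for qubits, with the following result.

**Theorem 4.** *Let $q=2$.*

*(a) A four-outcome IC POVM is optimal if and only if it is tetrahedral, in which case $\alpha=\beta=2$. Every other such POVM has base above 2 already on states of rank at most two.*

*(b) For Pauli-4 and $\epsilon\le1/5$, we have $N_{\rm all}(n,\epsilon)\ge(3+\sqrt3)^n/36$, even for pure states.*

*(c) For Pauli-6 with basis probabilities $(p,p,1-2p)$, where $0<p\le1/3$,*

$$\beta=\max\Big\{2,\frac1{2p}\Big\}.$$

Part (a) characterizes the qubit SIC operationally. It is the only minimal IC POVM that loses nothing in the exponent compared with global measurements. Part (c) exhibits both regimes of Theorem 1. A bias towards one basis leaves the base unchanged until that basis is used more than half of the time.

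Part (b) contrasts with the behavior of correlation functions. Ref. [2] showed that Pauli-4 estimates $\sigma^z$ correlators of the all-down state with variance independent of their weight. For worst-case reconstruction, the same POVM has base at least $4.73$.

Theorem 1(b) also covers noisy shadows, since a known invertible local channel $\mathcal E$ replaces $M_a$ by $\mathcal E^\dagger(M_a)$. If depolarizing noise shrinks the Bloch vector by $\lambda\in(0,1)$ before a rank-one measurement, then $\mu=(1+\lambda^2)/2$. Hence $\beta\ge4/(1+\lambda^2)>2$, whatever the post-processing.

## V. Discussions

The exponential variance of local fidelity estimates need not increase the exponential cost of reconstruction. For a rank-one POVM it does so only when the base for one fidelity exceeds the local dimension. This never happens for a 2-design, and the tetrahedral POVM lies exactly at the threshold.

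Three questions remain. We have no single-site formula for $\alpha(M)$ in general, only the bounds of Proposition 1. For POVMs with elements of higher rank we prove that $\beta>q$, but we do not determine $\beta$. Finally, the polynomial factors in Theorem 3 are not optimized, and we do not know whether the rate in part (b) can be reached in polynomial time for every 2-design.

## Appendix

### 1. Standard tools

*Median of means.* From $N$ samples of a variable with variance $W$, one can estimate its mean within $O(\sqrt{W\log(2/\delta)/N})$ with probability $1-\delta$, provided $N$ is at least a constant times $\log(2/\delta)$. The procedure does not need to know $W$.

*Nets.* The unit sphere of $\mathbb C^K$ has an $\eta$-net of size at most $(1+2/\eta)^{2K}$. The norm $\|A\|$ is at most twice the maximum of $\|A\phi\|$ on a $1/2$-net. For Hermitian $A$, it is at most twice the maximum of $|\langle\phi|A|\phi\rangle|$ on a $1/4$-net.

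*Matrix inequalities* [19]. For $N$ i.i.d. Hermitian $K\times K$ matrices with $\|Y\|\le B$ and $\|\mathbb EY^2\|\le s$, the sample mean deviates from $\mathbb EY$ by more than $\eta$ with probability at most $2K\exp[-N\eta^2/(2s+4B\eta/3)]$. For fixed Hermitian $H$ and random Hermitian $X$,

$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}. \tag{A1}$$

*Testing.* Define

$$\Delta(\rho,\sigma)=\sum_a\frac{(p_\rho(a)-p_\sigma(a))^2}{p_\rho(a)+p_\sigma(a)}.$$

If $N$ outcomes distinguish $\rho$ from $\sigma$ with both error probabilities at most $1/3$, then

$$N\Delta(\rho,\sigma)\ge1/9. \tag{A2}$$

Indeed, the squared Hellinger distance $\sum_a(\sqrt{p_\rho(a)}-\sqrt{p_\sigma(a)})^2$ is at most $\Delta$. It is subadditive over independent samples and dominates the squared total variation distance.

### 2. Single-shot estimators

**Lemma 1.** *Fix a POVM, a Hermitian $O$, and $t,L>0$. Suppose $\Delta(\rho,\sigma)\ge1/L$ whenever $|\operatorname{tr}O(\rho-\sigma)|\ge t$. Then some function $f$ of one outcome satisfies, for every state $\rho$,*

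$$|\mathbb E_\rho f-\operatorname{tr}O\rho|\le3t/2,\qquad \operatorname{Var}_\rho f\le3t^2L.$$

*Proof.* Write $B_f(\rho)=\mathbb E_\rho f-\operatorname{tr}O\rho$, and consider

$$\Phi(f;\rho,\sigma,\omega)=B_f(\rho)-B_f(\sigma)+\frac{\mathbb E_\omega f^2}{tL}.$$

This is convex in $f$ and affine on the compact convex set of triples of states. The minimax theorem therefore allows us to exchange $\inf_f$ with the supremum over triples. With $x=\operatorname{tr}O(\sigma-\rho)$,

$$\inf_f\Phi=x-\frac{tL}4\,\mathcal I_\omega(\rho-\sigma).$$

This is at most $2t$ if $x\le2t$. Otherwise put $s=t/x<1/2$, and apply the hypothesis to $(1-s)\omega+s\rho$ and $(1-s)\omega+s\sigma$. It gives $1/L\le s^2\mathcal I_\omega(\rho-\sigma)$, so $\inf_f\Phi\le x-x^2/(4t)\le t$.

Hence some $f$ has $\Phi\le3t$ for all triples. Taking $\rho=\sigma$ gives $\mathbb E_\omega f^2\le3t^2L$ for all $\omega$. Dropping the last term of $\Phi$ shows that $B_f$ ranges over an interval of length at most $3t$. Adding a constant to $f$ centers this interval. ∎

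Apply the lemma on $m$ sites with $O=|\xi\rangle\langle\xi|$ and $t=\tau/12$. By Eq. (A2) we may take $L=9N_{\rm one}(m,\tau/36)$. The resulting estimator $f_\xi$ has, on every state,

$$|\text{bias}|\le\tau/8,\qquad \mathbb Ef_\xi^2\le W_m:=3N_{\rm one}(m,\tau/36). \tag{A3}$$

### 3. Proof of Theorem 1

**One shrinking step.** Let $K=\dim V$. Applying Eq. (A3) conditionally on $a$ shows that $f_{\xi_a}(b)$ has mean within $\tau/8$ of $g(\phi)$ and second moment at most $W_m$. Thus

$$O\big(W_m\tau^{-2}(K+\log(1/\delta))\big) \tag{A4}$$

copies estimate all gains in one round within $\tau/4$, with probability $1-\delta$. Assume that this happens in every round.

Each $Q_a$ remains a projector, because $\xi_a$ is orthogonal to its range. Each update increases $\sum_a\operatorname{tr}(\rho_aQ_a)\le1$ by at least $\tau/4$. So there are at most $4/\tau$ updates, and

$$0\le Q\le I,\qquad \operatorname{tr}Q\le4q^{n-m}/\tau,\qquad \dim V'\le4q^{n-m}/\tau^2. \tag{A5}$$

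At termination, $g(\phi)\le\tau$ on the net. Since $(I-Q)\phi=\sum_a\|(I-Q_a)\phi_a\|\;e_a\otimes\xi_a$, Eq. (2) and the Cauchy–Schwarz inequality give

$$\|\sqrt\rho(I-Q)\phi\|\le\sum_a\|\phi_a\|\sqrt{\langle\xi_a|\rho_a|\xi_a\rangle}\le\sqrt{g(\phi)}.$$

Therefore $\|\sqrt\rho(I-Q)\Pi\|\le2\sqrt\tau$. A unit vector $\phi\in V$ orthogonal to $V'$ has $\|Q\phi\|^2\le\langle\phi|Q|\phi\rangle\le\tau$. For every such vector,

$$\|\sqrt\rho\,\phi\|\le3\sqrt\tau. \tag{A6}$$

**Iteration.** Start with the whole space $V_0$ and use the cuts $m_1,\dots,m_J$ to obtain $V_0\supseteq V_1\supseteq\dots\supseteq V_J$. Let $\Pi$ project onto $V_J$. Its complement is an orthogonal sum of $J$ subspaces obeying Eq. (A6). Hence $\|\sqrt\rho(I-\Pi)\|\le3\sqrt{J\tau}$, and

$$\|\rho-\Pi\rho\Pi\|\le6\sqrt{J\tau}. \tag{A7}$$

We have $\dim V_J\le4/\tau^2$. In one more round, estimate all fidelities on a $1/4$-net of $V_J$ within $\tau/4$. Output a Hermitian $\hat\rho$ supported on $V_J$ that fits these estimates within $\tau/4$. One exists, namely $\Pi\rho\Pi$. Then $\|\hat\rho-\Pi\rho\Pi\|\le\tau$, and the total error is at most $6\sqrt{J\tau}+\tau\le\epsilon$.

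Take $\delta=\tau/(18J)$, and abort if a step makes more than $4/\tau$ updates. There are at most $6J/\tau$ rounds, so the failure probability is at most $1/3$. Summing Eq. (A4), with $K\le4q^{n-m_{j-1}}/\tau^2$ in step $j$, proves Eq. (3).

Now fix $J$ and $\epsilon$, and take $m_j=\lceil jn/J\rceil$. Equation (3) gives

$$\beta\le\max_{1\le j\le J}q^{1-(j-1)/J}\alpha^{j/J}\le q^{1/J}\max\{q,\alpha\}.$$

Letting $J\to\infty$ proves the upper bound. The inequality $\beta\ge\alpha$ is immediate, and $\beta\ge q$ follows from part (b).

**Part (b).** Let $\psi$ be Haar random and $u(a)=\operatorname{tr}M_a/d$. The second moment of the Haar measure gives

$$\mathbb E_\psi\sum_a\frac{p_\psi(a)^2}{u(a)}=\sum_a\frac{(\operatorname{tr}M_a)^2+\operatorname{tr}M_a^2}{(d+1)\operatorname{tr}M_a}=\frac{d(1+\mu^n)}{d+1}\le1+\mu^n.$$

Relative entropy is at most the $\chi^2$ divergence. So the joint law of $\psi$ and $N$ outcomes has relative entropy at most $N\mu^n$ from the law in which the outcomes are drawn from $u$, independently of $\psi$.

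If $\|\hat\rho-|\psi\rangle\langle\psi|\|\le1/4$, a top eigenvector of $\hat\rho$ has fidelity at least $1/2$ with $\psi$. This fidelity is reached with probability at least $2/3$ under the first law, and with probability $2^{-(d-1)}$ under the second. Data processing gives

$$N\mu^n\ge\big(\tfrac23(d-1)-1\big)\ln2.$$

This proves part (b). ∎

### 4. Proof of Theorem 2

By linearity in $\rho$, the singular value decomposition of $O$, and the triangle inequality in $L^2(p_\rho)$, it suffices to treat $\rho=|\psi\rangle\langle\psi|$ and $O=|\chi\rangle\langle\phi|$ for unit vectors. Define the single-site operator

$$Z=\sum_aM_a^T\otimes D_a\otimes D_a .$$

A bar denotes complex conjugation. After regrouping tensor factors,

$$\sum_ap_\psi(a)\,|\langle\phi|D_a|\chi\rangle|^2=\langle\bar\psi,\phi,\chi|\,Z^{\otimes n}\,|\bar\psi,\chi,\phi\rangle\le\|Z\|^n.$$

We show that $\|Z\|=q$.

Write $P_a=|a\rangle\langle a|$ and $G=\sum_aw_a\bar P_a\otimes P_a\otimes P_a$. Define maps $A,B:\mathbb C^q\to(\mathbb C^q)^{\otimes3}$ by

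$$Ax=\sum_i|i\rangle|i\rangle|x\rangle,\qquad Bx=\sum_i|i\rangle|x\rangle|i\rangle.$$

They satisfy $A^\dagger A=B^\dagger B=qI$ and $A^\dagger B=I$. Rearranging indices in Eq. (1) gives

$$\sum_aw_a\bar P_a\otimes P_a\otimes I=\frac{I+AA^\dagger}{q(q+1)},\qquad \sum_aw_a|\bar a,a,a\rangle\langle a|=\frac{A+B}{q(q+1)}. \tag{A8}$$

The first identity also holds with the last two factors exchanged and $B$ in place of $A$. Expanding $D_a$ yields

$$Z=q(q+1)^2G-I-AA^\dagger-BB^\dagger .$$

The ranges of $A+B$ and $A-B$ are orthogonal, and $AA^\dagger+BB^\dagger$ acts on them as $q+1$ and $q-1$, respectively. Since $\langle\bar a,a,a|A=\langle\bar a,a,a|B=\langle a|$, Eq. (A8) gives

$$GA=GB=\frac{A+B}{q(q+1)}.$$

Thus $Z=q$ on the range of $A+B$, and $Z=-q$ on the range of $A-B$.

The orthogonal complement of these two ranges is invariant under $Z$, and $A^\dagger$ and $B^\dagger$ vanish on it. Replacing the last projector in $G$ by $I$ gives

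$$0\le G\le\frac{I+AA^\dagger}{q(q+1)}.$$

On the complement, therefore, $-I\le Z\le qI$. This proves $\|Z\|=q$.

For a SIC POVM, $\operatorname{tr}(P_0D_a)=q\delta_{a0}$, and outcome 0 has probability $1/q$ in the state $P_0$. So $O=\rho=P_0^{\otimes n}$ attains equality. ∎

### 5. Proof of Theorem 3(a)

**Lemma 2.** *Let $\{M_a\}$ be a POVM in dimension $k$, let $u(a)=\operatorname{tr}M_a/k$, and let $p$ be a distribution on its outcomes. From $N\ge12k\ln(k/\delta)$ samples of $p$, one can compute in time polynomial in $k$ and $N$ a state $\omega$ such that, with probability at least $1-\delta$,*

$$\sum_a\frac{p(a)M_a}{p_\omega(a)+u(a)}\le3I.$$

*Proof.* Let $a_1,\dots,a_N$ be the samples. Starting from $S_0=0$, set

$$\omega_t=\frac{e^{S_{t-1}}}{\operatorname{tr}e^{S_{t-1}}},\qquad G_t=\frac{M_{a_t}}{k\,(p_{\omega_t}(a_t)+u(a_t))},\qquad S_t=S_{t-1}+G_t.$$

Then $0\le G_t\le I$ and $\operatorname{tr}(\omega_tG_t)\le1/k$. The Golden–Thompson inequality and $e^{G_t}\le I+(e-1)G_t$ give

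$$\operatorname{tr}e^{S_t}\le\big(1+(e-1)/k\big)\operatorname{tr}e^{S_{t-1}}.$$

Hence $\|S_N\|\le\ln k+(e-1)N/k$.

Let $E_t$ be the expectation of $G_t$ given the earlier samples, and let $c=1-1/e$. Since $e^{-G_t}\le I-cG_t$, Eq. (A1) shows that $\operatorname{tr}\exp(c\sum_{i\le t}E_i-S_t)$ is a supermartingale starting at $k$. By Markov's inequality, with probability at least $1-\delta$,

$$c\sum_tE_t\le S_N+\ln(k/\delta)\,I.$$

Combining the two bounds,

$$\frac kN\sum_tE_t\le\Big(e+\frac{2k\ln(k/\delta)}{cN}\Big)I\le3I.$$

Take $\omega=N^{-1}\sum_t\omega_t$ and use the convexity of $x\mapsto1/x$. ∎

Consider step $m$ of Algorithm 2, and assume the conclusion of Lemma 2 with $k=q^{n-m}$. Define

$$T=\sum_a\frac{M_a\otimes\rho_a}{h(a)},\qquad\text{so that}\qquad\mathbb EY=\Pi T\Pi .$$

Since $\sum_ah(a)=3$, Eq. (2) and the Cauchy–Schwarz inequality give

$$\|\sqrt\rho\,\phi\|^2\le\Big(\sum_a\sqrt{\langle\phi_a|\rho_a|\phi_a\rangle}\Big)^2\le3\langle\phi|T|\phi\rangle.$$

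Together with $h\ge u$, this shows

$$\rho\le3T,\qquad\operatorname{tr}T\le q^{n-m}. \tag{A9}$$

Next we bound the variance. Put $\Pi_a=(\langle e_a|\otimes I)\Pi(|e_a\rangle\otimes I)$, so that $\operatorname{tr}\Pi_a\le Kh(a)$ and

$$Y^2=\Pi\,(M_a\otimes D_b\Pi_aD_b)\,\Pi/h(a)^2.$$

Expand $\Pi_a$ in its eigenvectors and apply Theorem 2 to the conditional state. This gives $\mathbb E[D_b\Pi_aD_b\mid a]\le q^m\operatorname{tr}(\Pi_a)I$. Therefore

$$\mathbb EY^2\le Kq^m\,\Pi\Big(\sum_a\frac{p(a)M_a}{h(a)}\otimes I\Big)\Pi\le s\,\Pi,\qquad s=3Kq^m.$$

Clipping a real number $x$ at $B=s/\tau$ changes it by at most $x^2/(4B)$. So clipping changes $\mathbb EY$ by at most $\tau/4$ in norm, and it does not increase $Y^2$. By the matrix Bernstein inequality of Appendix 1, $O(s\tau^{-2}\log(d/\delta))$ copies give $\|\hat T-\Pi T\Pi\|\le\tau$ with probability $1-\delta$.

On this event, every unit vector in the retained subspace has $\langle\phi|T|\phi\rangle>\tau$. By Eq. (A9), that subspace has dimension at most $q^{n-m}/\tau$. Every unit vector in the discarded subspace has $\langle\phi|\rho|\phi\rangle\le9\tau$, which is Eq. (A6). So Eq. (A7) holds with $J=n$. In the last step $h=3$ and $T=\rho/3$, and the output has error at most $6\sqrt{n\tau}+3\tau\le\epsilon$.

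Take $\delta=1/(6n)$, and abort if a dimension bound fails. Since $K\le q^{n-m+1}/\tau$, each step uses $O(nq^n\tau^{-3})$ copies. The total is $O(n^5q^n/\epsilon^6)$. All operations act on matrices of size at most $d$, and $h$ is evaluated only at observed outcomes. ∎

### 6. Proof of Theorem 3(b)

Let $\rho=|\psi\rangle\langle\psi|$ and $\gamma=1/(20n)$. Fix a cut $m$. For a unit vector $\phi$, let $R_a(\phi)$ project onto $\phi_a$, choosing any rank-one projector if $\phi_a=0$. Put

$$Q_\phi=\sum_aM_a\otimes R_a(\phi),\qquad L(\phi)=1-\langle\psi|Q_\phi|\psi\rangle .$$

We have $0\le Q_\phi\le I$, $Q_\phi\phi=\phi$ and $\operatorname{tr}Q_\phi=q^{n-m}$. In particular $Q_\phi\ge|\phi\rangle\langle\phi|$, so $L(\phi)\le1-|\langle\phi|\psi\rangle|^2$. Also,

$$L(\phi)=\tfrac14\sum_ap(a)\,\|R_a(\phi)-R_a(\psi)\|_1^2.$$

The variable $\operatorname{tr}[(R_a(\phi')-R_a(\phi))D_b]$ has mean $L(\phi)-L(\phi')$. By Theorem 2 and the triangle inequality, its second moment is at most $8q^m(L(\phi)+L(\phi'))$.

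Let $V$ be the current subspace, with projector $\Pi$ and dimension $K$, and let $\ell=\|(I-\Pi)\psi\|^2$. Take a $\sqrt{\gamma\epsilon}$-net of its unit sphere. The minimizer $\phi_*$ of $L$ on this net satisfies

$$L(\phi_*)\le1-(1-\ell)(1-\gamma\epsilon)\le\ell+\gamma\epsilon.$$

With $O(q^mK\log(n/\epsilon)/(\gamma^2\epsilon))$ copies, median of means gives estimates $\hat L(\phi,\phi')$ for all pairs in the net such that, with probability $1-1/(3n)$,

$$|\hat L(\phi,\phi')-L(\phi)+L(\phi')|\le\gamma\,\big(L(\phi)+L(\phi')+\epsilon\big).$$

Choose $\hat\phi$ minimizing $\max_{\phi'}\hat L(\hat\phi,\phi')$. For $\phi_*$ this maximum is at most $2\gamma L(\phi_*)+\gamma\epsilon$. The same bound therefore holds for $\hat L(\hat\phi,\phi_*)$, which gives

$$(1-\gamma)L(\hat\phi)\le(1+3\gamma)L(\phi_*)+2\gamma\epsilon.$$

Replace $V$ by the span of the eigenvectors of $Q_{\hat\phi}$ with eigenvalue at least $\gamma$. Its dimension is at most $q^{n-m}/\gamma$, and the weight of $\psi$ outside it is $\ell'\le L(\hat\phi)/(1-\gamma)$. Since $\gamma\le1/20$, these inequalities imply

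$$\ell'+\epsilon\le(1+6\gamma)(\ell+\epsilon).$$

Start from the whole space, where $\ell=0$, and take $m=1,\dots,n$. At the end, $V$ is spanned by $\hat\phi$ and $\ell\le(e^{0.3}-1)\epsilon\le\epsilon$. Each step has $q^mK\le q^{n+1}/\gamma$, which gives the stated number of copies. ∎

### 7. Proof of Proposition 1

**Lower bound.** Fix orthonormal $\chi,\phi$ and a state $\omega$, and write $\kappa=\mathcal I_\omega(|\chi\rangle\langle\phi|)$. Define

$$\psi_\pm=\frac{\chi^{\otimes n}\pm\phi^{\otimes n}}{\sqrt2},\qquad\rho_\pm=\frac{\omega^{\otimes n}+|\psi_\pm\rangle\langle\psi_\pm|}2 .$$

The fidelities of $\rho_+$ and $\rho_-$ with $\psi_+$ differ by $1/2$. Their probabilities for an outcome $a$ differ by at most $|\langle\phi^{\otimes n}|M_a|\chi^{\otimes n}\rangle|$ and sum to at least $p_{\omega^{\otimes n}}(a)$. Hence $\Delta(\rho_+,\rho_-)\le\kappa^n$. By Eq. (A2), for $\epsilon\le1/5$,

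$$N_{\rm one}(n,\epsilon)\ge\kappa^{-n}/9. \tag{A10}$$

If $\omega$ is pure, these states have rank at most two. If $\omega=|\chi\rangle\langle\chi|$, we can use the pure states $\psi_\pm$ themselves. Indeed $p_{\psi_+}+p_{\psi_-}\ge p_{\chi^{\otimes n}}$, so $\Delta(\psi_+,\psi_-)\le4\kappa^n$, and the bound becomes $\kappa^{-n}/36$.

**Upper bound.** We claim that $\mathcal I_\omega(X)\ge\kappa_2^n\|X\|_2^2$ for every $n$-site state $\omega$ and operator $X$. Write $X=\sum_{ij}X^{ij}\otimes|i\rangle\langle j|$, and let $\omega'$ be the marginal on the first $n-1$ sites. Condition on their outcome and apply the definition of $\kappa_2$ to the last site. This gives

$$\mathcal I_\omega(X)\ge\kappa_2\sum_{ij}\mathcal I_{\omega'}(X^{ij}),$$

and the claim follows by induction.

If two states have fidelities with a pure target that differ by at least $t$, then $\|\rho-\sigma\|_2\ge t$. Hence

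$$\Delta(\rho,\sigma)=\tfrac12\,\mathcal I_{(\rho+\sigma)/2}(\rho-\sigma)\ge\kappa_2^nt^2/2.$$

Lemma 1 now gives an estimator with bias at most $3t/2$ and variance at most $6\kappa_2^{-n}$. Taking $t=\epsilon/3$ and averaging yields $N_{\rm one}(n,\epsilon)=O(\kappa_2^{-n}/\epsilon^2)$. ∎

### 8. Proof of Theorem 4

**Four outcomes.** The tetrahedral POVM has $\alpha\le2$ and $\beta=2$ by Theorems 1 and 2. A POVM with an element of rank two has base above 2 on pure states, by Theorem 1(b).

It remains to consider $M_a=c_a(I+s_a\cdot\sigma)/2$ for $a=0,\dots,3$, with unit vectors $s_a$ and $\sum_ac_a=2$. Informational completeness implies that the $s_a$ are distinct and span $\mathbb R^3$. Suppose that the base on states of rank at most two is 2. By Eq. (A10),

$$\mathcal I_\omega(|\chi\rangle\langle\phi|)\ge\tfrac12\quad\text{for all orthonormal }\chi,\phi\text{ and all pure }\omega. \tag{A11}$$

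Take $\phi$ and $\chi$ with Bloch vectors $s_0$ and $-s_0$. The term $a=0$ vanishes, so

$$\mathcal I_\omega(|\chi\rangle\langle\phi|)=\sum_{a=1}^3\fr{p_\phi(a)\,p_\chi(a)}{p_\omega(a)}.$$

At $\omega=|\chi\rangle\langle\chi|$ this equals $1-c_0$, so $c_0\le1/2$. Any outcome can play the role of 0, and the weights sum to 2. Hence all $c_a$ equal $1/2$.

Equality now holds in Eq. (A11) at $\omega=|\chi\rangle\langle\chi|$. The derivative must therefore vanish under every rotation of $\omega$. With $s_a^\perp$ the component of $s_a$ orthogonal to $s_0$, this says

$$\sum_{a=1}^3\frac{1+s_0\cdot s_a}{1-s_0\cdot s_a}\,s_a^\perp=0.$$

Completeness gives $\sum_{a=0}^3s_a=0$, and hence $\sum_{a=1}^3s_a^\perp=0$. Three vectors that span a plane satisfy only one linear relation, up to scale. So the three numbers $s_0\cdot s_a$ are equal. They sum to $-1$, so each is $-1/3$. The same holds for every vertex, and the tetrahedron is regular.

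For the tetrahedral POVM, the same choice of $\chi,\phi,\omega$ gives $\kappa_1\le1/2$. Thus $\alpha=2$.

**Pauli-4.** Let $\chi$ and $\phi$ have Bloch vectors $(1,1,1)/\sqrt3$ and $-(1,1,1)/\sqrt3$, and take $\omega=|\chi\rangle\langle\chi|$. The rank-two element is diagonal in this basis and contributes nothing to $\mathcal I_\omega(|\chi\rangle\langle\phi|)$. Each rank-one element contributes $p_\phi(a)=(1-1/\sqrt3)/6$. The total is $1/(3+\sqrt3)$, and the pure-state form of Eq. (A10) proves part (b).

**Biased Pauli-6.** Write $X=x_0I+\sum_ix_i\sigma_i$, and let $r$ be the Bloch vector of $\omega$. The Cauchy–Schwarz and triangle inequalities give

$$\mathcal I_\omega(X)=\sum_i2p_i\left(\frac{|x_0+x_i|^2}{1+r_i}+\frac{|x_0-x_i|^2}{1-r_i}\right)\ge4\sum_ip_i\max\{|x_0|^2,|x_i|^2\}.$$

Put $p'=\min\{p,1/4\}$. Every $p_i$ is at least $p'$, so

$$\mathcal I_\omega(X)\ge4p'\sum_i|x_i|^2+4(1-3p')|x_0|^2\ge2p'\|X\|_2^2.$$

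Hence $\kappa_2\ge\min\{2p,1/2\}$. The choice $X=|0\rangle\langle1|$ and $\omega=|0\rangle\langle0|$ gives $\kappa_1\le2p$. By Proposition 1,

$$\frac1{2p}\le\alpha\le\max\Big\{2,\frac1{2p}\Big\},$$

and Theorem 1 proves part (c). ∎

## References

[1] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 1050 (2020).

[2] A. Acharya, S. Saha, and A. M. Sengupta. Informationally complete POVM-based shadow tomography. arXiv:2105.05992.

[3] T. Scharnhorst, J. Spilecki, and J. Wright. Optimal lower bounds for quantum state tomography. arXiv preprint (2025).

[4] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 204001 (2020).

[5] S. Grewal, M. Gupta, W. He, A. Sen, and M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444.

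[6] G. Cho and D. Kim. Sample-optimal single-copy quantum state tomography with shallow-depth measurements. arXiv:2509.12703.

[7] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu. Sublinear copies suffice for fidelity estimation with Pauli measurements. arXiv:2609.35547.

[8] R. Stricker *et al.* Experimental single-setting quantum state tomography. *PRX Quantum* 3, 040310 (2022).

[9] H. C. Nguyen, J. L. Bönsel, J. Steinberg, and O. Gühne. Optimizing shadow tomography with generalized measurements. *Phys. Rev. Lett.* 129, 220502 (2022).

[10] A. Caprotti, J. Morris, and B. Dakić. Post-processing optimization and optimal bounds for non-adaptive shadow tomography. arXiv:2601.16266.

[11] H.-Y. Huang, J. Preskill, and M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. arXiv:2404.07281.

[12] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.* 37, 2278 (2009).

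[13] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] A. Montanaro. Weak multiplicativity for random quantum channels. *Commun. Math. Phys.* 319, 535 (2013).

[15] Z. Hradil. Quantum-state estimation. *Phys. Rev. A* 55, R1561 (1997).

[16] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Proc. STOC* (2007).

[17] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46, 2871 (2018).

[18] A. J. Scott. Tight informationally complete quantum measurements. *J. Phys. A* 39, 13507 (2006).

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389 (2012).
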